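\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\BM}{\mathbb{B}}
\newcommand{\inD}{\overset{\mathrm{d}}{\rightarrow}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A Short Proof Of The Limit Theorem For Locally Self-Normalized Multiple-Change-Point Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the null limit and the consistency of the multiple-change-point test of Cheng and Chan. On every window, their statistic is the squared ratio of two seminorms of the partial sum path, each at most twice the supremum norm. Comparing the path with a Brownian path gives the null limit. Comparing it with a broken line whose corner is moved to the center of the window gives consistency. No expansion of the self-normalizer, auxiliary rate or case distinction is needed. The same argument yields an explicit lower bound for the statistic, valid for any isolated change of larger order than $n^{-1/2}$.
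\end{abstract}

\section{Introduction}
A test for change points (CPs) in a time series has to account for an unknown long-run variance. One solution, going back to \citet{lobato}, is to divide by a random self-normalizer (SN) that carries the same unknown factor. For the at most one change (AMOC) problem, \citet{shao} designed an SN that is unaffected by a change located exactly at the candidate time. Multiple CPs were treated by \citet{zhang} through forward and backward scans, and by \citet{zhao} through nested windows. \citet{cheng} proposed a locally self-normalized (LSN) test, which scores each time by its best symmetric window and then averages the scores. Their main theorem gives the limiting null distribution of this average and the consistency of the test.

The averaging is the main obstacle to proving consistency. For a maximum of scores, it is enough to look at the true CP. For an average, one must control many neighboring times, and at those times the change enters the SN. \citet{cheng} do so by expanding the numerator and the SN on each side of the CP and balancing several powers of $n$.

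In this paper, we move the CP to the candidate time instead. The SN of the moved signal is zero, and the move changes the partial sums by no more than the noise does. Consistency then takes a few lines. The inequality behind this step also gives the null limit.

Several ingredients have precedents. Keeping only the shortest window and summing over a neighborhood of one CP is the strategy of \citet{cheng}. For AMOC statistics, \citet{pesta} bound the SN uniformly away from zero before passing to the limit, and they allow any change of larger order than $n^{-1/2}$. The radius of our neighborhood has the same order as the localization scale in Theorem 2.1 of \citet{zhao}. For a different test, \citet{heinrichs} use the distance from the partial sum path to piecewise affine functions, and its Lipschitz property in the supremum norm.

Section \ref{sec:setup} recalls the test. Section \ref{sec:main} states the seminorm representation and the theorems. Section \ref{sec:general} records two by-products, and Section \ref{sec:discussion} compares the argument with the original one. The whole proof of the theorems is in Appendix \ref{app:thm}.

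\section{Review of the locally self-normalized test}\label{sec:setup}
Let $X_i=\mu_i+Z_i$ for $i=1,\ldots,n$, with deterministic means $\mu_i$ and centered stationary noise $Z_i$. The null hypothesis is $H_0:\mu_1=\cdots=\mu_n$. Under the alternative $H_{\geq1}$, there are fixed fractions $0=\pi_0<\pi_1<\cdots<\pi_{M+1}=1$, with $M\geq1$, such that $\mu_i$ is constant on each block $k_j<i\leq k_{j+1}$, where $k_j=\lfloor n\pi_j\rfloor$. The changes $\Delta_j=\mu_{k_j+1}-\mu_{k_j}\neq0$, $1\leq j\leq M$, may depend on $n$. We use only the following property of the noise.

\begin{assumption}\label{as:fclt}
For some $\sigma\in(0,\infty)$, the process $\BM^{(n)}(t)=\sigma^{-1}n^{-1/2}\sum_{i=1}^{\lfloor nt\rfloor}Z_i$ converges in distribution, in the Skorokhod space on $[0,1]$, to a standard Brownian motion $\BM$.
\end{assumption}

Write $S(t)=\sum_{1\leq i\leq t}X_i$ for $0\leq t\leq n$. The localized cumulative sum (CUSUM), its SN and the LSN statistic are
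\begin{align*}
L_n(k\mid s,e)&=\frac{1}{\sqrt{e-s+1}}\left[S(k)-S(s-1)-\frac{k-s+1}{e-s+1}\{S(e)-S(s-1)\}\right],\\
V_n(k\mid s,e)&=\frac{k-s+1}{(e-s+1)^2}\sum_{i=s}^{k}L_n(i\mid s,k)^2+\frac{e-k}{(e-s+1)^2}\sum_{i=k+1}^{e}L_n(i\mid k+1,e)^2,
\end{align*}
and $T_n(k\mid s,e)=L_n(k\mid s,e)^2/V_n(k\mid s,e)$. A ratio with zero denominator is read as $+\infty$; this choice is immaterial by Remark \ref{rem:zero}.

Fix $0<\epsilon<1/2$ and put $m=\lfloor\epsilon n\rfloor+1$. Call a pair of integers $(k,h)$ \emph{admissible} if $m\leq h\leq\min(k,n-k)$. The score and the test statistic are
\begin{equation}\label{eq:Tn}
T_n(k)=\max_{m\leq h\leq\min(k,n-k)}T_n(k\mid k-h+1,k+h),\qquad
T_n=\frac{1}{n-2m+1}\sum_{k=m}^{n-m}T_n(k).
\end{equation}
This is the statistic $T_n^{(\mathrm C)}$ of \citet{cheng}, whose index $d$ equals $h-1$. Its Brownian counterpart is
\begin{equation}\label{eq:T}
\mathbb T=\frac{1}{1-2\epsilon}\int_\epsilon^{1-\epsilon}\sup_{\epsilon<\delta\leq\min(t,1-t)}\frac{\mathbb L(t\mid t-\delta,t+\delta)^2}{\mathbb V(t\mid t-\delta,t+\delta)}\dd t,
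\end{equation}
where
\begin{align*}
\mathbb L(t\mid a,b)&=\frac{1}{\sqrt{b-a}}\left[\BM(t)-\BM(a)-\frac{t-a}{b-a}\{\BM(b)-\BM(a)\}\right],\\
\mathbb V(t\mid t-\delta,t+\delta)&=\frac{1}{4\delta}\left\{\int_{t-\delta}^{t}\mathbb L(\tau\mid t-\delta,t)^2\dd\tau+\int_t^{t+\delta}\mathbb L(\tau\mid t,t+\delta)^2\dd\tau\right\}.
\end{align*}

\section{Locally self-normalized statistic as a ratio of seminorms}\label{sec:main}
For a path $x$, let $x_{t,\delta}(u)=x(t+\delta u)$, $-1\leq u\leq1$, be its window with center $t$ and radius $\delta$. For a function $f$ on $[-1,1]$, let $\widehat f$ be the broken line that agrees with $f$ at $-1,0,1$ and is affine in between. Define
\begin{gather*}
A(f)=\left|f(0)-\frac{f(-1)+f(1)}{2}\right|,\\
R_h(f)=\left\{\frac{1}{2h}\sum_{-h<i\leq h}(f-\widehat f\,)(i/h)^2\right\}^{1/2},\qquad
R(f)=\left\{\frac12\int_{-1}^1(f-\widehat f\,)(u)^2\dd u\right\}^{1/2},
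\end{gather*}
where $R$ is used only for continuous $f$. Thus $A$ is the height of the corner of $\widehat f$, while $R_h$ and $R$ are root mean square distances from $f$ to $\widehat f$. All three are unchanged when an affine function is added to $f$, and are multiplied by $|c|$ when $f$ is multiplied by $c$.

\begin{lemma}[Representation and stability]\label{lem}
For admissible $(k,h)$ and for $0<\delta\leq\min(t,1-t)$,
\begin{equation}\label{eq:rep}
T_n(k\mid k-h+1,k+h)=\frac{A(S_{k,h})^2}{R_h(S_{k,h})^2},\qquad
\frac{\mathbb L(t\mid t-\delta,t+\delta)^2}{\mathbb V(t\mid t-\delta,t+\delta)}=\frac{A(\BM_{t,\delta})^2}{R(\BM_{t,\delta})^2}.
\end{equation}
Moreover, if $|f(i/h)-g(i/h)|\leq\eta$ for all integers $|i|\leq h$, then
\begin{equation}\label{eq:lip}
|A(f)-A(g)|\leq2\eta\qquad\text{and}\qquad|R_h(f)-R_h(g)|\leq2\eta.
\end{equation}
\end{lemma}

The next result is Theorem 3.1 of \citet{cheng}. Each part follows from \eqref{eq:lip} with one choice of $g$.

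\begin{theorem}[Limiting distribution and consistency]\label{thm:main}
Let Assumption \ref{as:fclt} hold and let $0<\epsilon<1/2$.
(i) Under $H_0$, $T_n\inD\mathbb T$, and $\mathbb T$ is finite almost surely.
(ii) Under $H_{\geq1}$, suppose that some $j\in\{1,\ldots,M\}$ satisfies
\begin{equation}\label{eq:gap}
\epsilon<\min(\pi_j-\pi_{j-1},\pi_{j+1}-\pi_j)
\end{equation}
and $\liminf_{n\to\infty}|\Delta_j|>0$. Then $T_n\to\infty$ in probability.
\end{theorem}

We prove part (ii) in a stronger form, at no extra cost. The noise enters only through
\[
W_n=1+\max_{1\leq i\leq n}|Z_1+\cdots+Z_i|,
\]
which is $O_p(\sqrt n)$ under Assumption \ref{as:fclt}.

\begin{theorem}[Local power and rate of divergence]\label{thm:local}
Let Assumption \ref{as:fclt} and $H_{\geq1}$ hold. If some $j\in\{1,\ldots,M\}$ satisfies \eqref{eq:gap} and $\sqrt n|\Delta_j|\to\infty$, then, with probability tending to one,
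\begin{equation}\label{eq:rate}
T_n\geq\frac{\epsilon^2}{256}\cdot\frac{n|\Delta_j|}{W_n}.
\end{equation}
In particular, $T_n\to\infty$ in probability.
\end{theorem}

The sizes of the other changes are unrestricted. Theorem \ref{thm:local} also contains Theorem 3.2 of \citet{cheng}, which treats $|\Delta_j|\asymp n^{\kappa-1}$ with $1/2<\kappa\leq1$.

\begin{remark}[Vanishing SNs]\label{rem:zero}
Both theorems hold whatever nonnegative value is given to a ratio with zero denominator. Indeed, the treatment of $R_h$ in the proof of Theorem \ref{thm:main}(i) applies equally to either half, $i\leq0$ or $i>0$, of its defining sum. Under $H_0$, with probability tending to one, all these half sums are therefore positive. Every window used for Theorem \ref{thm:local} has a half with constant mean, and there the sum is the same as under $H_0$.
\end{remark}

\section{General change detecting processes}\label{sec:general}
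\citet{cheng} also build a statistic $T_n^{(D)}$ from an arbitrary real-valued process $D_n(0),\ldots,D_n(n)$. It equals \eqref{eq:Tn} with $D_n$ in place of $S$. Let $\mathbb T[x]$ denote \eqref{eq:T} with a path $x$ in place of $\BM$.

\begin{corollary}[Limiting distribution of $T_n^{(D)}$]\label{cor:D}
Suppose that, for some constants $a_n\neq0$, the process $a_nD_n(\lfloor nt\rfloor)$ converges in distribution in the Skorokhod space to a process $\mathbb D$ that is almost surely continuous and affine on no interval. Then $T_n^{(D)}\inD\mathbb T[\mathbb D]<\infty$.
\end{corollary}

If $\mathbb D(t)$ is a nonzero multiple of $\BM(t)-t\BM(1)$, as in their Wilcoxon and Hodges--Lehmann examples, then $\mathbb T[\mathbb D]=\mathbb T$. The second corollary shows that the threshold $n^{-1/2}$ in Theorem \ref{thm:local} is sharp. Write $u_+=\max(u,0)$.

\begin{corollary}[Changes of order $n^{-1/2}$]\label{cor:boundary}
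Let Assumption \ref{as:fclt} and $H_{\geq1}$ hold, with $\sqrt n\Delta_j\to c_j\in\mathbb R$ for every $j$. Then $T_n\inD\mathbb T[\mathbb D]<\infty$, where $\mathbb D(t)=\sigma\BM(t)+\sum_{j=1}^Mc_j(t-\pi_j)_+$.
\end{corollary}

\section{Discussion}\label{sec:discussion}
We compare with the proof in the arXiv version of \citet{cheng}. We know of no independent proof, and we have not seen the proofs accompanying the journal version.

For consistency, that proof chooses an auxiliary exponent $\Upsilon\in[3/2-\kappa,1)$ and two constants to define a neighborhood of the CP of order $n^{\Upsilon}$. It expands the numerator into signal and noise. It then splits according to the side on which the CP lies, argues that the CUSUMs in the SN are dominated by the one at the CP, and expands that term too. Finally it divides the expansions and sums over the neighborhood, which requires the $O_p(1)$ remainders to be uniform in $k$. Here all of these steps are replaced by the single comparison \eqref{eq:move} below. The contribution of the signal to the SN is never computed. Uniformity in $k$ is automatic, because the bound is deterministic once $W_n$ is given.

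For the null limit, the original proof is a brief appeal to the continuous mapping theorem, and ours rests on the same principle. Two points are left implicit there: the map depends on $n$, and the limiting SN must be bounded away from zero over all windows simultaneously. With \eqref{eq:rep}, both follow from compactness, and we include the verification.

\section{Conclusion}
Writing the LSN statistic as a squared ratio of seminorms reduces its asymptotic theory to inequality \eqref{eq:lip}. This gives (i) the null limit, (ii) consistency, and (iii) a divergence bound for all isolated changes of larger order than $n^{-1/2}$, under no condition on the noise beyond the invariance principle.

\appendix
\section{Proofs of theorems}\label{app:thm}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $f=S_{k,h}$. By definition, $L_n(k\mid k-h+1,k+h)^2=A(f)^2/(2h)$. The CUSUMs in the SN are $h^{-1/2}(f-\widehat f\,)(i/h)$ for $-h<i\leq h$, and both weights equal $1/(4h)$. So the SN is $R_h(f)^2/(2h)$. Likewise, the substitution $\tau=t+\delta u$ gives $\mathbb L^2=A(\BM_{t,\delta})^2/(2\delta)$ and $\mathbb V=R(\BM_{t,\delta})^2/(2\delta)$. This proves \eqref{eq:rep}.

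Since $f\mapsto\widehat f$ is linear, $A$ and $R_h$ are seminorms. Each value of $\widehat f$ is a convex combination of $f(-1),f(0),f(1)$, so both seminorms are at most $2\max_{|i|\leq h}|f(i/h)|$. The triangle inequality gives \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:local}]
(i) We use two textbook facts \citep[Theorem 6.7 and Section 12]{billingsley}: convergence in distribution in a separable metric space can be realized as almost sure convergence, and Skorokhod convergence to a continuous function is uniform. We may thus assume that $\BM^{(n)}\to\BM$ uniformly, almost surely. Also, $\BM$ is almost surely affine on no interval, since $\BM(p)-2\BM((p+q)/2)+\BM(q)$ is a nondegenerate normal variable for all rationals $p<q$ in $[0,1]$. Fix an outcome with both properties. We show that $T_n\to\mathbb T$.

Let $K$ be the compact triangle $\{(t,\delta):\epsilon\leq\delta\leq\min(t,1-t)\}$. The function $(\BM_{t,\delta}-\widehat{\BM_{t,\delta}})(u)^2$ of $(t,\delta,u)$ is uniformly continuous on $K\times[-1,1]$. Hence $R(\BM_{t,\delta})$ is continuous on $K$, and its Riemann approximations $R_h(\BM_{t,\delta})$ converge to it uniformly as $h\to\infty$. It never vanishes, since $\BM$ is not affine on $[t,t+\delta]$. It therefore has a positive minimum, and $F(t,\delta)=A(\BM_{t,\delta})^2/R(\BM_{t,\delta})^2$ is uniformly continuous on $K$.

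Under $H_0$, $S(i)=\mu_1i+\sigma\sqrt n\,\BM^{(n)}(i/n)$, so $S_{k,h}$ may be replaced in \eqref{eq:rep} by $f=\BM^{(n)}_{k/n,h/n}$. Apply \eqref{eq:lip} with $g=\BM_{k/n,h/n}$. As $h>\epsilon n$, the previous paragraph gives
\[
T_n(k\mid k-h+1,k+h)=F(k/n,h/n)+o(1)
\]
uniformly over admissible pairs. If $m\leq k\leq n-m$ and $(k/n,\delta)\in K$, then $\delta$ is within $1/n$ of $h/n$ for some admissible $(k,h)$. Thus $T_n(k)=G(k/n)+o(1)$ uniformly in $k$, where
\[
G(t)=\max_{\epsilon\leq\delta\leq1/2}F\bigl(t,\min(\delta,t,1-t)\bigr).
\]
The function $G$ is continuous on $[\epsilon,1-\epsilon]$ and equals the integrand of \eqref{eq:T} in the interior. So $\mathbb T$ is finite, and $T_n\to\mathbb T$ by convergence of Riemann sums.

\medskip
(ii) It suffices to prove Theorem \ref{thm:local}. Put $\Delta=\Delta_j$ and $r=W_n/|\Delta|$, so that $r/n\to0$ in probability. By \eqref{eq:gap}, with probability tending to one,
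\[
16r\leq m\qquad\text{and}\qquad m+r\leq\min(k_j-k_{j-1},k_{j+1}-k_j).
\]
Work on this event, and take any integer $k$ with $|k-k_j|\leq r$. The window $[k-m,k+m]$ lies in $[k_{j-1},k_{j+1}]$. Hence $(k,m)$ is admissible, and there are constants $a,b$ such that $\mu_1+\cdots+\mu_i=a+bi+\Delta(i-k_j)_+$ for all integers $i$ in the window. Moving the corner from $k_j$ to $k$ changes this function by at most $r|\Delta|=W_n$, so
\begin{equation}\label{eq:move}
\bigl|S(i)-\{a+bi+\Delta(i-k)_+\}\bigr|\leq2W_n,\qquad|i-k|\leq m.
\end{equation}
The broken line $g(u)=a+b(k+mu)+\Delta mu_+$ has $A(g)=m|\Delta|/2$ and $R_m(g)=0$. By \eqref{eq:lip} and \eqref{eq:move},
\[
A(S_{k,m})\geq\frac{m|\Delta|}{2}-4W_n\geq\frac{m|\Delta|}{4},\qquad R_m(S_{k,m})\leq4W_n=4r|\Delta|.
\]
Thus $T_n(k)\geq\{m/(16r)\}^2$ by \eqref{eq:rep}. There are $2\lfloor r\rfloor+1>r$ such integers $k$, and all scores are nonnegative. Therefore
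\[
T_n\geq\frac rn\left(\frac{m}{16r}\right)^2\geq\frac{\epsilon^2n}{256\,r}.
\]
This is \eqref{eq:rate}, and the right side tends to infinity in probability.
\end{proof}

\section{Proofs of corollaries}

\begin{proof}[Proof of Corollary \ref{cor:D}]
The ratio in \eqref{eq:rep} does not depend on $a_n$. The proof of Theorem \ref{thm:main}(i) uses only that the limiting path is continuous and affine on no interval. It therefore applies with $a_nD_n(\lfloor nt\rfloor)$ and $\mathbb D$ in place of $\BM^{(n)}(t)$ and $\BM$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boundary}]
Take $D_n(i)=S(i)-\mu_1i$, so that $T_n^{(D)}=T_n$. In
\[
n^{-1/2}D_n(\lfloor nt\rfloor)=\sigma\BM^{(n)}(t)+\sum_{j=1}^M\sqrt n\Delta_j\,\frac{(\lfloor nt\rfloor-k_j)_+}{n},
\]
the deterministic sum converges uniformly to $\sum_jc_j(t-\pi_j)_+$. So the process converges in distribution to $\mathbb D$. The second differences of $\mathbb D$ are nondegenerate normal variables, so $\mathbb D$ is almost surely affine on no interval, and Corollary \ref{cor:D} applies.
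\end{proof}

\end{document}
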